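# Phantom Jobs in Multiple IaaS Clouds: A Truthful-in-Expectation Double Auction Whose Loss Does Not Grow with the Federation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated IaaS clouds can trade bundles of co-located virtual machines (VMs) through a double auction. Zhao, Wu and Li bound the surplus lost in one such auction by the worth of about one job per cloud. We ask whether this loss has to grow with the federation, and show that it does not. If a job needs at most $g^{max}$ VMs, our auction loses at most $O(\log^{5/2}(2g^{max}))$ times the largest job value in every outcome, for any number of clouds and jobs and any capacities. It runs in expected time polynomial in the input length and $g^{max}$. It is individually rational and exactly truthful in expectation for clouds that both buy and sell, provided that a cloud cannot overstate its capacity and runs each job inside a single bundle that it wins. The auction buys some VMs that stay idle, and it need not balance its budget. Its main device is a set of phantom jobs that the auctioneer adds to a configuration LP. Polylogarithmically many phantoms make every fractional solution exactly implementable, and logarithmically many are necessary for this.

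## I. Introduction

A cloud whose servers are busy or expensive can save money by running jobs in another cloud. Zhao, Wu and Li [1] organize this trade as one double auction per time slot. Each of $J$ clouds offers VMs at a unit price and bids for one bundle of VMs per job. All VMs of a bundle must come from the same cloud. Winner determination is therefore a multiple knapsack problem with seller costs. It contains 3-Partition, so it is NP-hard even when bundle sizes are written in unary.

The guarantee in [1] is additive. Each cloud may be left with a few VMs that no job fits into, and these losses add up over the $J$ clouds. To obtain truthfulness, [1] rewrites the additive bound as a ratio and applies the decomposition of Lavi and Swamy [2]. That decomposition need not exist in this setting (Sec. IV-A). This leaves a natural question: *can a polynomial-time truthful auction for this market have an additive loss, and does the loss have to grow with the number of clouds?*

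We give an auction whose loss, counted in jobs, depends only on the largest bundle size $g^{max}$. The loss is $O(\log^{5/2}(2g^{max}))$ times the largest job value, and the expected running time is polynomial in the input length and $g^{max}$. Polynomial dependence on $g^{max}$ suits the model of [1], which describes a job VM by VM. Capacities may be written in binary.

The auctioneer adds $R$ worthless *phantom jobs* to a configuration LP and requires that they all be placed. We then round the LP solution while preserving exactly each job's probability of acceptance and each cloud's expected sales. Some accepted jobs fail to fit. We prove that their total size is always small enough for them to take the phantoms' places. The lottery therefore has exactly the LP's marginals, and VCG payments make it truthful in expectation.

Because $R$ depends only on $g^{max}$, truthfulness extends beyond prices. A cloud also gains nothing by hiding, inventing, inflating or merging jobs, or by understating its capacity. We assume that capacity cannot be overstated and that each job runs inside one won bundle. The auction leaves some purchased VMs idle, and their cost is included in the loss. Like the auction in [1], it is not budget balanced, and its incentives concern one time slot.

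To our knowledge, no earlier truthful mechanism with this running time has a polylogarithmic additive loss, even when all sellers have zero cost.

Sec. II discusses earlier work and Sec. III gives the model. Sec. IV introduces the LP and Sec. V rounds it. Sec. VI presents the auction. Sec. VII proves that $\Omega(\log g^{max})$ phantoms are needed, and Sec. VIII concludes.

## II. Related Work

Lavi and Swamy [2], building on Carr and Vempala [3], obtain truthful mechanisms from multiplicative integrality gaps. Dughmi and Roughgarden [4] obtain them from an FPTAS, which our problem lacks unless P = NP. For multiple knapsack without seller costs, Chekuri and Khanna [5] give a PTAS, and Chekuri and Gamzu [6] give a truthful $(2+\epsilon)$-approximation. These guarantees allow a loss proportional to the optimum. Our incentive argument optimizes over a range of lotteries, following Dobzinski and Dughmi [7]. Artificial demand appears in Chu's padding method for double auctions [8], where it secures budget balance. Here it pays for rounding.

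Jansen, Ohnesorge and Schumacher [9] solve multiple knapsack exactly in time $(g^{max})^{O(d)}$ times a polynomial, where $d$ is the number of distinct sizes. They handle large knapsacks with a pivot size and groups of equal items. We borrow that device in Sec. V-A.

For bin packing, Karmarkar and Karp [10] and Hoberg and Rothvoss [11] round the Gilmore–Gomory LP [12] with $O(\log^2 OPT)$ and $O(\log OPT)$ extra bins, respectively. The gap is now known to be unbounded [13], [14]. An error measured in bins does not suffice for us, because one cloud can hold arbitrarily many jobs.

Our rounding uses several ideas from that literature. Describing a pattern by successive cuts goes back to Dyckhoff [15]. Related devices are the containers of [11], the reduction to three items per bin in [14], and the slot trees of [16]. Eisenbrand, Pálvölgyi and Rothvoß [17] connect packing to the discrepancy of permutations. Appendix B adapts the permutation bound of Spencer, Srinivasan and Tetali [18], using the algorithm of Lovett and Meka [19]. We combine these tools so that the error is independent of the capacities, and then remove the error altogether with phantom jobs.

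## III. Model and Notation

### A. The Market

We consider one time slot of the market in [1]. Cloud $i\in[1,J]$ has an integer capacity $c_i$ and a cost $s_i\ge0$ per VM sold. There are $n$ jobs, each owned by a cloud. Job $l$ has a size $g_l\in\{1,\dots,g^{max}\}$ and a value $b_l\ge0$. Values and costs are rational. Let $b^{max}=\max_l b_l$, or $0$ if there are no jobs.

An *outcome* consists of a set $S$ of accepted jobs, a host cloud for each of them, and integers $u_i\le c_i$. Cloud $i$ sells $u_i$ VMs, and the jobs it hosts have total size at most $u_i$. A sold VM that is assigned to no job is *idle*, and it still incurs its cost. The *surplus* of the outcome is
$$\sum_{l\in S}b_l-\sum_i s_iu_i .$$
Let $OPT$ be the largest surplus. Idle VMs never raise the surplus, so $OPT$ is the optimum of the winner determination problem (WDP) of [1].

### B. Bids and Utilities

Only $g^{max}$ is public. A cloud may submit any list of buy-bids with sizes at most $g^{max}$, any nonnegative prices, and any capacity up to its true one.

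A cloud may use a bundle it wins to run any set of its jobs that fits into the bundle. A job cannot span bundles or run outside them. The cloud's utility is the true value of the jobs it runs, minus the true cost of the VMs it sells, minus its payment. Payments may be negative.

| Symbol | Meaning |
|---|---|
| $G$ | size of a phantom job |
| $H=2\lceil\log_2(2g^{max})\rceil$ | number of levels in the rounding |
| $K=1300$ | bound on the number of weights left fractional |
| $D=\lceil\gamma H^{3/2}\rceil$ | error per level; $\gamma$ is an absolute constant fixed in Sec. V-C |
| $\Delta=6DH+3K$ | bound on the leftover volume, in units of $G$ |
| $R=2\Delta=O(H^{5/2})$ | number of phantom jobs |

## IV. The Pattern Program with Phantom Jobs

### A. Why Scaling Fails

The auction in [1] takes an optimum $\mathbf x^*$ of the LP relaxation of the WDP and writes $(1-\delta)\mathbf x^*$ as a lottery over integral solutions. Here $\delta$ is the additive error divided by the LP value.

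Take two clouds with zero cost and capacities $3$ and $2k$, and take $k+2$ jobs of size $2$ and value $1$. Every LP optimum gives the first cloud $3/2$ jobs, while an integral solution gives it at most one. Since $\delta\to0$ as $k\to\infty$, the lottery does not exist for large $k$.

### B. The Program

Fix $G\in\{1,\dots,g^{max}\}$. A *pattern* is a vector $p\in\mathbb Z_{\ge0}^G$, which has $p_g$ *entries* of size $g$. Its *load* is $|p|=\sum_g gp_g$. The program $LP(G)$ has a variable $y_{ip}\ge0$ for each cloud $i$ and each pattern with $|p|\le c_i$:

$$
\begin{aligned}
\max\quad&\sum_l b_lx_l-\sum_{i,p}s_i|p|\,y_{ip}\\
\text{s.t.}\quad&\sum_p y_{ip}=1&&\text{for all }i,\\
&\sum_{i,p}p_g\,y_{ip}=\sum_{l:\,g_l=g}x_l+R\cdot\mathbf 1[g=G]&&\text{for }1\le g\le G,\\
&0\le x_l\le1,\quad x_l=0\text{ if }g_l>G .
\end{aligned}\tag{1}
$$

The term $R\cdot\mathbf 1[g=G]$ represents the phantoms. Let $LP(0)$ consist of the no-trade solution, with value $0$. Let $W$ be the best value among the feasible programs $LP(0),\dots,LP(g^{max})$.

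**Claim 1.**
*(a) A solution attaining $W$ can be found in time polynomial in the input length and $g^{max}$.*
*(b) $W\ge OPT-R\,b^{max}$.*
*(c) In a solution attaining $W$, every cloud with positive expected load has $s_i\le b^{max}$.*

Part (b) comes from replacing the $R$ largest jobs of an optimal outcome by phantoms. The full proof is in Appendix A.

## V. Rounding the Pattern Program

Fix a feasible solution $(x,y)$ of $LP(G)$ with $G\ge1$, given by its nonzero entries. The *items* are the jobs of size at most $G$ and the $R$ phantoms. A job has weight $x_l$. A phantom has size $G$, value $0$ and weight $1$. An *option* is a pair $(i,p)$ with $y_{ip}>0$, and it has weight $y_{ip}$.

### A. Removing the Dependence on Capacities

Call an option *large* if $|p|>2G^3$. Let $\beta$ be the total weight of the large options, and let $n_g=\sum_{\text{large}}y_{ip}p_g$. Choose a *pivot* size $a$ that maximizes $n_a$. Since $G^2n_a\ge\sum_g gn_g\ge2G^3\beta$, we have
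$$n_a\ge G\beta.\tag{2}$$

A *box* is one of the following patterns:

- one entry of size $a$, called a *single*;
- $a$ entries of one size $g\ne a$.

The load of a box is a multiple of $a$ and is at most $aG\le G^2$.

From each large pattern, remove as many boxes as possible. What remains is its *core*, which has load at most $G^3$. The load removed is its *bulk*, a multiple of $a$ that exceeds $G^3$. For any other option, the core is the whole pattern and the bulk is $0$.

The weighted number of removed boxes of each kind is at most $n+R$. Write this number as a sum of at most $n+R$ terms in $(0,1]$, and create one box with each term as its weight.

The options and the boxes are the *roots*. The pattern of an option, viewed as a root, is its core. Every root pattern thus has load at most $2G^3$. The weighted number of entries of each size has not changed.

### B. Cutting Patterns into Pieces

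Lay the entries of a root pattern of load $w$ consecutively on $[0,w]$, and put $m=\lfloor w/G\rfloor<2^H$. For $t=0,\dots,m$, let $\phi(t)$ be the last entry boundary at or before $tG$. Then $tG-G<\phi(t)\le tG$.

A dyadic interval $[t,t+2^j]\subseteq[0,m]$ defines the *piece* $[\phi(t),\phi(t+2^j)]$ of *level* $j$. Its size is an integer in the window
$$\big((2^j-1)G,\ (2^j+1)G\big).\tag{3}$$
This window has length $2G$ at every level. As a result, a rounding error at a high level will waste no more VMs than one at level $0$.

We now define weighted *operations* that consume and produce pieces.

- **Roots.** Partition $[0,m]$ into dyadic intervals according to the binary expansion of $m$. The root outputs the corresponding pieces. It also outputs $[\phi(m),w]$, if nonempty, as a piece of level $0$. A root has no input.
- **Cuts.** Each piece of level $j\ge1$ is the input of a cut, which outputs its two halves of level $j-1$. Each level-$0$ piece with at least two entries is the input of a cut, which outputs the first entry and the rest, both at level $0$. This continues recursively. A cut starts with the weight of its root.
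- **Items.** An item has no output. It has one input, of level $0$ and of the item's size.

Inputs and outputs are called *ports*, and we retain only their levels and sizes. All port sizes obey (3). An operation has at most $H+1$ ports, and at most two with a given level and direction. The number of operations is polynomial.

Let $\mathrm{Out}_j(t)$ and $\mathrm{In}_j(t)$ be the total weights of the level-$j$ outputs and inputs of size at least $t$. We call these quantities *tails*. Initially
$$\mathrm{Out}_j(t)=\mathrm{In}_j(t)\quad\text{for all }j,t.\tag{4}$$
Indeed, a piece that gets cut is produced and consumed with equal weight. The remaining pieces are individual entries, and they balance the items by (1).

### C. Rounding the Weights

Let $z$ be the vector of weights. From now on, the weight of a cut may differ from that of its root. We keep each cloud's option weights summing to $1$. We also hold the following four quantities at their initial values:

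$$
\begin{aligned}
&\textstyle\sum_{\text{options}}z\,|p|-\sum_{\text{items}}z\,g&&(=0),&&\text{(I1)}\\
&\textstyle\sum_{\text{options}}z\cdot\text{bulk}-\sum_{\text{boxes}}z\cdot\text{load}&&(=0),&&\text{(I2)}\\
&\textstyle\sum_{\text{singles}}z-G\sum_{\text{large options}}z&&(\ge0\text{ by (2)}),&&\text{(I3)}\\
&\textstyle\sum_{\text{items}}z\,b-\sum_{\text{options}}z\,s_i|p|&&(\text{the objective}).&&\text{(I4)}
\end{aligned}
$$

Here $|p|$ is the option's full load, core plus bulk. Together these conditions are the *invariants*.

**Claim 2.** *In expected polynomial time one can sample weights $z^*$ in $[0,1]$ with $\mathbb E z^*=z$. In every run, $z^*$ satisfies the invariants, has at most $K$ fractional coordinates, and changes each tail by $O(H^{3/2})$.*

The proof is in Appendix B.

Call a cloud *decided* if one of its options has weight $1$ in $z^*$. We finish the rounding as follows.

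1. Round $\sum_p z^*_{ip}|p|$ to its floor or ceiling $u_i$ without bias. Then $u_i\le c_i$, and a decided cloud has $u_i=|p|$ for its chosen option.
2. Round each fractional item to $0$ or $1$ without bias.
3. Set all other fractional weights to $0$.

The operations that now have weight $1$ are *kept*. These steps change each tail by at most $2K$. By (4) and Claim 2, there is an absolute constant $\gamma$ such that the kept operations always satisfy
$$|\mathrm{Out}_j(t)-\mathrm{In}_j(t)|\le D=\lceil\gamma H^{3/2}\rceil .\tag{5}$$
The constant does not depend on the number of items, so the definition of $R$ is not circular. By (I1), we also have
$$\Big|\sum_{\text{kept items}}g-\sum_i u_i\Big|\le KG.\tag{6}$$

### D. Placing the Jobs

**Claim 3.** *In polynomial time one can host the kept items within the amounts $u_i$, except for items of total size at most $\Delta G$.*

The proof matches inputs to slightly larger outputs at each level, and then returns the boxes to the large clouds. It is given in Appendix C.

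> **Algorithm 1: Exact rounding of $LP(G)$**
> 1. Build the roots, cuts and items.
> 2. Sample $z^*$ by Claim 2. Determine the amounts $u_i$ and the kept operations.
> 3. Host the kept items by Claim 3.
> 4. Remove the phantoms. Put the unhosted kept jobs into the vacated places by Next Fit.

**Theorem 4. [Exact Rounding]** *Algorithm 1 runs in expected time polynomial in $g^{max}$ and the lengths of the input and of $(x,y)$. It always returns an outcome, and*
$$\Pr[l\in S]=x_l,\qquad \mathbb E\,u_i=\sum_p|p|\,y_{ip}.$$
*Let $M$ be the maximum of $b^{max}$ and the costs $s_i$ of the clouds with positive expected load. In every run, the surplus is within $KM$ of the objective value of $(x,y)$, and at most $(R+K)G$ VMs are idle.*

*Proof:* Phantoms start with weight $1$, so all of them are kept. Suppose step 3 leaves $e$ of them unhosted. Then the unhosted jobs have total size at most $(\Delta-e)G$. Any two consecutive places used by Next Fit hold more than $G$ in total, so these jobs need at most $2(\Delta-e)$ places of size $G$. The hosted phantoms vacate $R-e\ge2(\Delta-e)$ such places.

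Hence $S$ is exactly the set of kept jobs. The marginals are correct because every rounding of an item or a load was unbiased.

By (I4), the objective does not change before the final rounding. That rounding affects at most $K$ jobs and clouds, and each changes the objective by at most $M$. The bound on idle VMs follows from (6). ∎

## VI. A Double Auction Mechanism

### A. The Mechanism

Let $W_{-i}$ be the value of $W$ when cloud $i$ and its bids are removed. The number $R$ stays the same.

> **Algorithm 2: The phantom-job double auction**
> 1. From the bids, compute a solution attaining $W$, and compute every $W_{-i}$.
> 2. If the solution is the no-trade solution, trade nothing. Otherwise run Algorithm 1.
> 3. Let $\hat v_i$ be the total price of cloud $i$'s accepted buy-bids, minus its ask price times $u_i$.
> 4. Charge cloud $i$ the amount $\hat v_i-(W-W_{-i})$.

### B. Properties of the Mechanism

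**Definition.** An auction is *truthful in expectation* if, whatever the other clouds bid, a cloud maximizes its expected utility by reporting its true jobs, cost and capacity and running each accepted job in its own bundle.

**Theorem 5. [Main Result]** *In the model of Sec. III, Algorithm 2 is truthful in expectation and runs in expected time polynomial in the input length and $g^{max}$. A truthful cloud has nonnegative utility in every outcome. If all clouds are truthful, every outcome has surplus at least*
$$OPT-(R+K)\,b^{max}=OPT-O\big(\log^{5/2}(2g^{max})\big)\,b^{max}.$$

*Proof:* The running time and the surplus bound follow from Claim 1 and Theorem 4, since Claim 1(c) gives $M=b^{max}$.

Fix the bids of the other clouds, and let $W$ refer to a truthful report by cloud $i$. Its utility is then $W-W_{-i}$ in every outcome. This is nonnegative, because any solution without $i$ extends by giving $i$ the empty pattern and rejecting its jobs.

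Now let $i$ submit any permitted report and use its bundles in any permitted way. Let $v_i$ be the true value of the jobs it runs, minus its true selling cost. Suppose the auction selects a solution $(\hat x,\hat y)$ of $LP(G)$, with reported value $\hat W$. Theorem 4 gives $\hat W=\sum_j\mathbb E\hat v_j$. The expected utility of $i$ is therefore
$$\mathbb Ev_i+\sum_{j\ne i}\mathbb E\hat v_j-W_{-i}.\tag{7}$$
It suffices to find a solution of the truthful program whose value is at least $\mathbb Ev_i+\sum_{j\ne i}\mathbb E\hat v_j$. This is immediate if $G=0$, so assume $G\ge1$.

Draw a pattern for each cloud from $\hat y$. Label each entry of size $g$ with a reported item of size $g$, chosen with probability proportional to the item's weight. By (1), the expected number of entries labeled with a bid $l$ is $\hat x_l$.

Replace each entry labeled with a bid $l$ of cloud $i$ by the sizes of a random set of $i$'s true jobs. Draw this set from the distribution of the set that $i$ runs in bundle $l$, conditioned on winning that bundle. No load increases, and no size exceeds $G$.

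Let $y$ be the resulting distribution of patterns. For each true job $k$ of cloud $i$, let $x_k\le1$ be the probability that $i$ runs it. Keep $\hat x$ on the other clouds' bids. The size equations in (1) hold by linearity of expectation, and the patterns of $i$ fit its true capacity. Thus $(x,y)$ is feasible for the truthful $LP(G)$.

Since costs are nonnegative and loads did not increase, $(x,y)$ has at least the required value. So (7) is at most $W-W_{-i}$. ∎

When the clouds cooperate, idle VMs are unnecessary. Let $s_{min}=\min_i s_i$ and $\mu=\max_l(b_l-s_{min}g_l)^+$. The additive error for the WDP in [1] is $J$ times an upper bound on $\mu$.

**Corollary 6.** *Within the same time bound, one can find a WDP solution with no idle VMs and surplus at least $OPT-(R+K)\mu$.*

*Proof:* Subtract $s_{min}$ from every cost and $s_{min}g_l$ from every value. This preserves the surplus of each outcome without idle VMs. Discard the jobs whose value becomes negative. Run the allocation rule of Algorithm 2 on the new instance, and release the idle VMs. ∎

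## VII. How Many Phantom Jobs Are Needed

Exact rounding is impossible with a constant number of phantoms, however much time is allowed.

**Theorem 7. [Lower Bound]** *For every $r\ge1$ there is a market with $2r$ clouds, zero costs, values in $\{1,2\}$ and $g^{max}=r(4\cdot10^r+1)$ that has the following property. If (1) is written with fewer than $r/4$ phantoms, then $LP(g^{max})$ has value greater than $OPT$. Consequently, the marginals in Theorem 4 cannot be guaranteed with fewer than $\Omega(\log g^{max})$ phantoms.*

The market has two clouds at each of $r$ capacity scales, and each pair contributes $1/2$ to the gap. The proof is in Appendix D.

## VIII. Conclusions

Keeping each job inside one cloud need not cost a job per cloud, even when the clouds are selfish. An auctioneer who may leave some VMs idle can hold the loss to $O(\log^{5/2}(2g^{max}))$ jobs in a federation of any size, with exact truthfulness in expectation.

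The result is asymptotic. Our constants are large, and the bound is not useful for a federation as small as the one simulated in [1]. The number of phantoms needed for exact rounding lies between orders $\log g^{max}$ and $\log^{5/2}g^{max}$. We leave open the right exponent, and whether a truthful auction can achieve a similar loss without idle VMs.

## Appendix A: Proof of Claim 1

**(a)** Consider maximizing $\sum_g\pi_gp_g$ over the patterns of one cloud. If no $\pi_g$ is positive, the empty pattern is optimal. Otherwise, let $a$ maximize $\pi_a/a$. Replacing $a$ entries of size $g$ by $g$ entries of size $a$ preserves the load and does not lower the value. So in some optimum, the entries of sizes other than $a$ have total load at most $G^3$. Dynamic programming over that load solves the problem in polynomial time.

Program (1) depends on $y$ only through the mean patterns $\sum_py_{ip}\,p$. By the equivalence of optimization and separation [20], we can separate over each cloud's convex hull of patterns. We can therefore solve (1), or detect its infeasibility, in polynomial time. The algorithmic Carathéodory theorem [20] then writes each mean pattern as a convex combination of at most $G+1$ patterns.

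**(b)** Take an optimal outcome without idle VMs. If it accepts at most $R$ jobs, then $W\ge0\ge OPT-Rb^{max}$. Otherwise, let $G$ be the size of its $R$-th largest job, and replace its $R$ largest jobs by phantoms of size $G$. This gives a solution of $LP(G)$. No load increases, and the value removed is at most $Rb^{max}$.

**(c)** Suppose $s_i>b^{max}$, $y_{ip}>0$ and $p_g\ge1$. If a job $l$ of size $g$ has $x_l>0$, move a small weight $\epsilon$ from $p$ to the pattern with one fewer entry of size $g$, and lower $x_l$ by $\epsilon$. This gains $\epsilon(s_ig-b_l)>0$.

Otherwise, (1) forces $g=G$, and no job of size $G$ has positive weight. Shrink every entry of size $G$ to size $G-1$, deleting it if $G=1$. This gives a strictly better solution of $LP(G-1)$. Both cases contradict optimality. ∎

## Appendix B: Proof of Claim 2

Every step below changes only fractional weights and has conditional mean zero. The number of steps is bounded, so $\mathbb Ez^*=z$. Let $f$ denote the current number of fractional weights. A cloud with a fractional option has at least two.

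**First stage.** In addition to the invariants, fix the total weight of the ports of each level, direction and size. By (3), this adds at most $2H(2G-1)$ equations.

While some nonzero direction on the fractional weights preserves all the equations, follow it forward or backward until another weight becomes integral. Choose between the two endpoints with the probabilities that make the step unbiased. No tail changes. When no direction remains,
$$f\le f/2+4+2H(2G-1),\qquad\text{so}\qquad f\le8HG.$$

**Second stage.** We use the Lovett–Meka theorem [19] in the form stated in [11, Theorem 1], rescaled to $[-1,1]$.

> Let $v_1,\dots,v_m\in\mathbb R^N$ and $w^0\in[-1,1]^N$. Let $\lambda_k\ge0$ satisfy $\sum_ke^{-\lambda_k^2/16}\le N/16$. In randomized polynomial time one can find $w\in[-1,1]^N$ with at least half its coordinates in $\{-1,1\}$ and with $|\langle v_k,w-w^0\rangle|\le2\lambda_k\|v_k\|_2$ for all $k$.

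The output can be checked, so we repeat the algorithm until it succeeds. While $f>K$, we perform the following phase.

*Directions.* For each fractional weight that is not an option, take the vector that moves it to the nearer of $0$ and $1$. Within each cloud, pair up the fractional options, leaving at most one unpaired. For a pair with weights $z_p\le z_q$, take the vector that moves all the weight of $p$ to $q$.

This gives $N\ge f/3>433$ vectors $d_1,\dots,d_N$ with disjoint supports and entries of magnitude at most $1/2$. For every $w\in[-1,1]^N$, the weights $z+\sum_kw_kd_k$ lie in $[0,1]$ and preserve each cloud's sum. Each coordinate with $w_k=1$ makes a weight integral.

*Constraints.* The operations in these supports have at most $2N(H+1)$ ports. For each level and direction, list those ports by decreasing size. For each power of two $\ell$, divide each list from its start into full *runs* of $\ell$ ports. There are at most $2N(H+1)/\ell$ runs of length $\ell$ in total.

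The change in the weight of a run is a linear form in $w$. Its coefficients have $\ell_1$-norm at most $\ell$ and $\ell_\infty$-norm at most $2$. Their Euclidean norm is therefore at most $\sqrt{2\ell}$.

Let $B$ be the least power of two that is at least $256(H+1)$. Choose the parameters as follows.

- Runs of length at least $B$ get $\lambda=0$. There are at most $N/64$ of them.
- Runs of length $B/2^i$, for $i\ge1$, get $\lambda=\sqrt{32i}$. There are at most $2^iN/128$ of them.
- The changes in (I1)–(I4) and the form $\sum_kw_k$ get $\lambda=0$.

Then
$$\sum e^{-\lambda^2/16}\le\frac N{64}+\frac N{128}\sum_{i\ge1}\Big(\frac2{e^2}\Big)^i+5\le\frac N{64}+\frac N{256}+5\le\frac N{32}.$$

*Progress.* Apply the theorem with $w^0=0$. Fix $\lfloor N/2\rfloor$ coordinates that equal $\pm1$, and apply it again to the remaining coordinates. Now at least $(3N-1)/4$ coordinates equal $\pm1$. Since $\sum_kw_k=0$, neither value occurs more than $N/2$ times. So each occurs at least $(N-1)/4\ge f/15$ times.

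Toss a fair coin and move to $z+\sum_kw_kd_k$ or to $z-\sum_kw_kd_k$. This step is unbiased, however $w$ was found. Either choice preserves the invariants and makes at least $f/15$ weights integral.

*Error.* The changing part of a tail is a prefix of one list. A prefix is a disjoint union of runs of distinct lengths. Each tail therefore changes by at most
$$\sum_{i\ge1}2\cdot2\sqrt{32i}\,\sqrt{2B/2^i}=O(\sqrt H).$$
The second stage starts with $f\le8HG$, so it has $O(\log(HG))=O(H)$ phases. The total change of each tail is $O(H^{3/2})$.

**Bit lengths.** A first-stage step multiplies the common denominator of $z$ by an entry of an integer direction vector of polynomial length.

In the second stage, before tossing the coin, replace the step by a vertex of the following polytope. It consists of the steps $\sum_kw'_kd_k$ with $w'\in[-1,1]^N$ that agree with $w$ on its $\pm1$ coordinates, preserve the invariants, and obey the tail bound above rounded up to an integer. All the conclusions about progress and error still hold. In the coordinates $w'_k\|d_k\|_\infty$, the current weights appear only on the right-hand sides of the constraints. So each phase multiplies the common denominator by a subdeterminant of polynomial length, and all numbers keep polynomial length. ∎

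## Appendix C: Proof of Claim 3

**Matching ports.** Fix a level. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the sizes of its kept outputs, and let $\tau_1\ge\tau_2\ge\cdots$ be the sizes of its kept inputs. For each $k\ge1$ such that input $k+D$ exists, match it to output $k$. Applying (5) at $t=\tau_{k+D}$ shows that this output exists and that $\sigma_k\ge\tau_{k+D}$. By (5) again, at most $2D$ outputs stay unmatched.

Call $\sigma_k-\tau_{k+D}$ the *waste* of the pair. If $\tau_{k+D}<t\le\sigma_k$, then
$$\mathrm{In}_j(t)-D<k\le\mathrm{Out}_j(t).$$
For each integer $t$, at most $2D$ indices $k$ satisfy this. Only values of $t$ in the window (3) can occur. The total waste at the level is therefore at most $4DG$.

**Filling roots.** Make each matched cut or item a child of the operation that supplies its input. If the parent is a cut, then the parent's input either has a higher level than the child's input, or has level $0$ and is strictly larger. The parent relation therefore forms a forest.

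Give each kept root the items in its tree. A cut conserves size. So the load of the root's pattern, minus the size of these items, equals the waste in the tree plus the sizes of the tree's unmatched outputs. In particular, the items fit.

Call a root *open* if its tree has an unmatched output. There are at most $2DH$ open roots. All other roots together have at most $4DHG$ free space.

**Returning the boxes.** Let $L$ be the set of decided clouds whose option is large. Set aside $K$ of them, or all of them if there are fewer. Let $L'$ be the rest. We show that kept boxes can fill the bulk of every cloud in $L'$ exactly. Assume that $L'$ is nonempty.

At most $K$ fractional boxes were discarded, each with load at most $G^2$. Each cloud set aside has bulk greater than $G^2$. By (I2), the total load of the kept boxes is therefore at least the total bulk of $L'$. By (I3), the number of kept singles is at least $G|L|-K\ge G|L'|$.

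For each cloud in $L'$, insert boxes other than singles while any remain and the unfilled bulk is at least $aG$. Every unfilled amount stays a multiple of $a$. There are two cases.

- If such boxes remain at the end, each cloud needs fewer than $G$ singles. There are enough by the bound on the number of singles.
- If none remain, there are enough singles by the bound on the total load.

In both cases, every bulk in $L'$ is filled exactly.

**Counting what is left.** Each decided cloud hosts the items of its option and of the boxes placed in its bulk. Call a cloud *open* if it is undecided, was set aside, or holds an open root. At most $2DH+2K$ clouds are open. Measured against the amounts $u_i$, the other clouds together have at most $4DHG$ free space.

Now insert the unhosted kept items wherever they fit, until no more can be inserted. If an item is left over, every cloud has less than $G$ free space. The total free space is then at most $(6DH+2K)G$. By (6), the leftover items have total size at most $(6DH+3K)G=\Delta G$. ∎

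## Appendix D: Proof of Theorem 7

Put $k_j=10^j$ and $U=2r\cdot10^r$. For each $j=1,\dots,r$, create:

- $3k_j/2$ jobs of *class* $j$, each with size $2U+j$ and value $2$;
- two clouds, each with capacity $k_j(2U+j)+U+r$.

Also create $\sum_j4k_j$ *small* jobs, each with size $U+r$ and value $1$. The largest size is $g^{max}=2U+r$.

**The fractional value.** Each cloud at scale $j$ uses two patterns.

- With weight $3/4$, it takes $k_j$ jobs of class $j$ and one small job.
- With weight $1/4$, it takes $2k_j$ small jobs. These fit because $2k_jr\le U$.

This uses each class exactly, and there are enough small jobs. The total value is $\sum_j(4k_j+3/2)$. Turning $R'<r/4$ jobs of class $r$ into phantoms lowers the value by $2R'<r/2$. It remains to show that $OPT\le\sum_j(4k_j+1)$.

**The integral value.** Every job has size at least $U$ times its value. A cloud at scale $j$ has capacity below $(2k_j+2)U$, so it hosts value at most $2k_j+1$. Suppose both clouds at scale $j$ reach this value.

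Each of them then hosts an odd number of small jobs. Remove one small job from each cloud, and join the remaining small jobs in pairs of size $2U+2r\ge2U+j+1$. The two clouds now hold $2k_j$ objects whose average size is at most $2U+j$.

Fewer than $\frac32\cdot\frac{10}9k_j=\frac53k_j$ jobs belong to the classes up to $j$. So more than $k_j/3$ of the objects exceed $2U+j$, each by at least $1$. The objects below $2U+j$ fall short by a total of at most
$$\frac32\sum_{i<j}k_i(j-i)<\frac32\cdot\frac{10}{81}k_j<\frac{k_j}3 .$$
The average size therefore exceeds $2U+j$, a contradiction. Each pair of clouds thus hosts value at most $4k_j+1$. ∎
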